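\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,cite}

\title{The Many-Message Capacity of Dynamic Cache Aided Private Information Retrieval with a Trusted Helper\\ or at Least Nine Databases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{Theo}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Dfix}{D^{*}_{\mathrm{fix}}}
\newcommand{\Ddb}{D^{*}_{\mathrm{db}}}
\newcommand{\Dtr}{D^{*}_{\mathrm{tr}}}

\begin{document}
\maketitle

\begin{abstract}
A user makes a long sequence of requests to $N$ non-colluding databases, each storing the same $K$ messages, and must hide the whole sequence from every database. The user has a secret cache whose size is a fraction $r\in(0,1)$ of the library and whose content may be arbitrarily coded. Tandon asked for the optimal download cost when the traffic needed to refresh such a cache is also counted. We study the long-run cost per request, normalized by the message size, as $K\to\infty$. Let $\delta=1-r$. If a trusted helper may refresh the cache between requests, the optimal cost is shown to be $\delta+\delta^2/N$ for every $N$ and $r$. If the cache can be refreshed only through the databases, the optimal cost is $\delta+\delta^2/(N-\delta)$ whenever $\delta\le N/9$, and hence for every $r$ when $N\ge 9$. In the remaining cases with $N\geq 2$, our lower bound is within $5\%$ of this achievable cost. If the cache is never changed, the same cost is optimal for every $N\ge2$ and every $r$. For comparison, a public cache requires $\delta+\delta/(N-1)$. The main new ingredient is a converse that applies to nonlinear caches whose content adapts to past requests.
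\end{abstract}

\section{Introduction}

In private information retrieval (PIR) \cite{Chor}, a user fetches one of $K$ messages from $N$ replicated databases so that no single database learns which one was fetched. Sun and Jafar \cite{SJ} showed that the least download per desired bit, whose inverse is the capacity, is $1+1/N+\cdots+1/N^{K-1}$. Tandon \cite{Tandon} gave the user a cache holding any function of the messages, of size equal to a fraction $r$ of the library. He proved that if the databases know what is cached, then the cost falls only by the factor $\delta=1-r$, so that memory sharing is optimal.

That paper closes with the problem of \emph{dynamic} cache aided PIR. A secret cache should be worth more than a public one. Using it may expose it, however, and it then has to be refreshed, either through the databases or through a trusted mechanism. The question is whether a gain survives once refreshing is paid for, and what the optimal tradeoff is.

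Secret side information has since been studied in depth for a single request \cite{WBU,Kadhe,CWJ,WU}. In particular, Wei, Banawan and Ulukus \cite{WBU} showed that a secret uncoded cache with $r\ge 1/(N+1)$ brings the cost down to $\delta$, the cost without privacy. They note that their model can be read as one round of the dynamic problem, but the refresh is not charged. For a single database, successive requests and the reuse of side information were considered in \cite{Kazemi,HS}. In cryptography, PIR with client preprocessing \cite{CK,CHK,ISW,SWZ} treats secret hints that are consumed and renewed, with results on the order of growth of storage, communication and computation. Bounds that hold up to constant factors cannot settle the question above, because for $N\ge2$ memory sharing is already within a factor of two of the cost without privacy. To our knowledge, no published converse determines the long-run cost for arbitrarily coded secret caches.

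\textbf{Contribution of this work--} We determine the optimal long-run cost, refresh included, in the cases listed below. The number of requests tends to infinity first, and then $K\to\infty$ with $N$ and $r\in(0,1)$ fixed.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l|l}
Cache & Optimal cost as $K\to\infty$ & Range\\ \hline
public \cite{Tandon} & $\delta+\delta/(N-1)$ & $N\ge 2$\\
secret, never changed & $\delta+\delta^2/(N-\delta)$ & $\delta\le N/2$ (all $r$ if $N\ge2$)\\
secret, refreshed through the databases & $\delta+\delta^2/(N-\delta)$ & $\delta\le N/9$ (all $r$ if $N\ge9$)\\
secret, refreshed with a trusted helper & $\delta+\delta^2/N$ & all $N$ and $r$
\end{tabular}
\end{center}

For refresh through the databases with $2\le N\le 8$ and $\delta>N/9$, we do not obtain the exact value. There our bounds differ by at most $5\%$.

The principal contribution is the converse. It allows nonlinear caches, caches that adapt to past requests, and queries that depend on the cached data. The proof in \cite{Tandon} conditions on the cache when it applies the privacy constraint, which is not possible for a secret cache. We instead bound the total information that a database can deliver over a window of rounds, and charge many different demand sequences to this one budget. The closest earlier argument that we know is the coded caching converse of Yu, Maddah-Ali and Avestimehr \cite[Theorem 4]{YMA}. Our bound for one database, a fixed cache and $r\ge1/2$ is the analogue of theirs.

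The matching schemes are assembled from known ideas: decentralized coded caching \cite{MN}, virtual users for demand privacy \cite{WC,Kamath}, the combination of PIR with coded caching \cite{Zhang}, cyclically shifted queries with a dummy symbol \cite{TSC}, and hints fetched ahead of the request \cite{CK}.

\section{Dynamic Cache Aided PIR: Problem Statement}

The messages $W=(W_1,\ldots,W_K)$ are independent and uniform on $\{0,1\}^L$. For $I\subseteq[K]$, we write $W_I=(W_k)_{k\in I}$ and $I^c=[K]\setminus I$. Each of $N\geq 1$ non-colluding databases stores $W$. There are $T$ rounds and a demand sequence $\theta=(\theta_1,\ldots,\theta_T)\in[K]^T$, and the user learns $\theta_t$ at the start of round $t$. All entropies below are computed for a fixed $\theta$, shown as a superscript when needed.

The user has private randomness $R$, independent of $W$, and may remember $R$ and its past demands free of charge. Everything else that it carries into round $t$ is the cache $Z_t$. The initial cache $Z_1$ is any function of $(W,R)$. For every $\theta$ and $t$ we require
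\begin{align}
H(Z_t|R)\le SL. \label{storage}
\end{align}
Throughout, $S=rK$ with $0<r<1$, and $\delta=1-r$.

In round $t$ the user sends database $n$ a query $Q_{n,t}$, which is a function of $(R,\theta_{1:t},Z_t)$. The answer $A_{n,t}$ is a function of $(Q_{n,t},W)$. Thus the databases may remember what they see, but they do not store data for the user. Write $A_t=(A_{1,t},\ldots,A_{N,t})$. The user must decode $W_{\theta_t}$ from $(R,\theta_{1:t},Z_t,A_t)$, with error probability at most $P_e$ for all $\theta$ and $t$. If $P_e\to0$ and $L\to\infty$, Fano's inequality gives
\begin{align}
H(W_{\theta_t}|R,Z_t,A_t)=o(L), \label{decode}
\end{align}
uniformly in $\theta$ and $t$. Privacy is required for the whole sequence: for every $n\in[N]$,
\begin{align}
\text{the distribution of }(W,Q_{n,1:T},A_{n,1:T})\text{ is the same for all }\theta\in[K]^T. \label{privacy}
\end{align}

We consider three rules for updating the cache. The last two formalize the options proposed in \cite{Tandon}.
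\begin{itemize}
\item \emph{Fixed cache.} $Z_{t+1}=Z_t$.
\item \emph{Refresh through the databases.} $Z_{t+1}$ is any function of $(R,\theta_{1:t},Z_t,A_t)$. Data fetched for the refresh is part of $A_t$.
\item \emph{Refresh with a trusted helper.} At the end of round $t$, a helper sends a string $F_t$, which may be any function of $(W,R,\theta_{1:t})$. The databases do not see it. Then $Z_{t+1}$ is any function of $(R,\theta_{1:t},Z_t,A_t,F_t)$.
\end{itemize}
No privacy is required against the helper, but it does not know the next demand. Under the first two rules, $F_t$ is empty.

Let $Y_t=(A_t,F_t)$, and let $D_t^\theta L$ be the expected number of bits in $Y_t$. The lengths of the downloads are functions of $(R,\theta_{1:t},Z_t)$, so that
\begin{align}
H(Y_t|R,Z_t)\le D_t^\theta L. \label{cost}
\end{align}
The cost of a scheme is $\max_\theta \frac1T\sum_{t=1}^T D_t^\theta$. As usual, upload is not counted. A number $D$ is \emph{achievable} if there is a sequence of schemes with $T\to\infty$, $L\to\infty$, $P_e\to0$ and cost at most $D+o(1)$. The infima of the achievable costs under the three rules are denoted by $\Dfix(S)$, $\Ddb(S)$ and $\Dtr(S)$, and the capacities are their inverses. Clearly
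\begin{align}
\Dtr(S)\le\Ddb(S)\le\Dfix(S). \label{order}
\end{align}
Charging for $Z_1$ would not change these quantities. The user could download the whole library once and compute $Z_1$ itself, which adds $K/T$ to the cost.

\section{Main Results and Insights}

We begin with two schemes. The first one never refreshes its cache.

\begin{Lem}\label{LemFix}
For all $N$, $K$ and $r\in(0,1)$,
\begin{align}
\Dfix(rK)\le \frac{N\delta}{N-\delta}=\delta+\frac{\delta^2}{N-\delta}.
\end{align}
\end{Lem}

\textit{Proof of Lemma \ref{LemFix}--} Fix $T$, and identify $[K]$ with $\mathbb{Z}_K$ and $[N]$ with $\mathbb{Z}_N$. Call a word over the alphabet $\mathbb{Z}_N$ \emph{admissible} if no two consecutive letters are equal. The empty word is admissible. Let $\mathcal{U}=\mathbb{Z}_K^T$ be a set of virtual users. An \emph{index} is a tuple $v=(v_u)_{u\in\mathcal U}$ of admissible words, and $|v|$ is their total length.

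Take a rational $\rho>0$ with $(N-1)\rho<1$ and a large integer $\ell$. Split each message $W_k$ into blocks $W_k[v]$, one for each index with $|v|\le\ell$. The size of $W_k[v]$ is proportional to $\rho^{|v|}$, and $L$ is chosen so that all sizes are integers. Let $v\circ(u,\sigma)$ be the tuple obtained by appending the letter $\sigma$ to $v_u$. If this word is not admissible, set $W_k[v\circ(u,\sigma)]=0$.

\emph{Cache.} The user draws $u^*\in\mathcal U$ uniformly and stores all blocks $W_k[v]$ for which $v_{u^*}$ is empty. The generating function of admissible words by length is
\[
g(\rho)=1+\frac{N\rho}{1-(N-1)\rho}=\frac{1+\rho}{1-(N-1)\rho}.
\]
As $\ell\to\infty$, the cached fraction therefore tends to $g(\rho)^{|\mathcal U|-1}/g(\rho)^{|\mathcal U|}=1/g(\rho)$.

\emph{Queries and answers.} In round $t$ the user sets $b_t=\theta_t-u^*_t$ and gives virtual user $u$ the label $k_u=u_t+b_t$. Thus $k_{u^*}=\theta_t$. It draws fresh independent uniform letters $(\sigma_u)_{u\in\mathcal U}$. For database $n$, it sets $\sigma^{(n)}_{u}=\sigma_u$ for $u\ne u^*$ and $\sigma^{(n)}_{u^*}=\sigma_{u^*}+n$. Database $n$ receives the labels and the letters $\sigma^{(n)}_u$. For every $v$ with $|v|\le\ell-1$, it returns
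\begin{align}
A_n[v]=\bigoplus_{u\in\mathcal U}W_{k_u}[v\circ(u,\sigma_u^{(n)})]
=W_{\theta_t}[v\circ(u^*,\sigma^{(n)}_{u^*})]\oplus B[v], \label{answers}
\end{align}
where $B[v]=\bigoplus_{u\ne u^*}W_{k_u}[v\circ(u,\sigma_u)]$ does not depend on $n$. The size of $A_n[v]$ is $\rho$ times that of $W_k[v]$, so each database sends at most $\rho L$ bits.

\emph{Decoding.} If $v_{u^*}$ is empty, then every block in $B[v]$ is cached. Otherwise, there is exactly one $n$ for which $\sigma_{u^*}^{(n)}$ is the last letter of $v_{u^*}$, and this database returns $B[v]$. In both cases the user knows $B[v]$. From (\ref{answers}) it then obtains $W_{\theta_t}[v\circ(u^*,\sigma)]$ for all $\sigma$. Every uncached block of $W_{\theta_t}$ has this form.

\emph{Privacy and cost.} For every $\theta$, the vector $b_{1:T}=\theta-u^*$ is uniform. The letters seen by one database are uniform and independent of $u^*$. Hence (\ref{privacy}) holds. Finally, $1/g$ is strictly decreasing and equals $r$ at $\rho=\delta/(N-\delta)$. Any slightly larger rational $\rho$ satisfies (\ref{storage}) for large $\ell$, with cost at most $N\rho$. \hfill$\square$

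\medskip
A helper can deliver the interference $B[v]$ in advance, provided that $B[v]$ does not depend on the coming demand. This requires a different way of choosing the labels.

\begin{Lem}\label{LemTr}
For all $N$ and $r\in(0,1)$, we have $\limsup_{K\to\infty}\Dtr(rK)\le\delta+\delta^2/N$.
\end{Lem}

\textit{Proof of Lemma \ref{LemTr}--} Take a rational $\rho$ with $\delta<N\rho<1$, and let $K>1/(N\rho-\delta)$. Use the construction above with $\mathcal U=[U]$ and with \emph{all} words admissible. The cached fraction now tends to $1-N\rho$ as $\ell\to\infty$. The labels $k_{u,t}$ and the letters of all rounds are drawn in advance, independently and uniformly, as part of $R$. In round $t$ the user overwrites only the label $k_{u^*,t}$, setting it to $\theta_t$.

The blocks $B[v]$ of each round are now functions of $(W,R)$. Before the round, the helper sends those for which $v_{u^*}$ is nonempty, and the user stores them in place of the previous ones. For the first round they are included in $Z_1$. Their total size is at most $\rho$ times that of the uncached part of a message. The user thus knows every $B[v]$ and decodes from (\ref{answers}). As $\ell\to\infty$, the cost is at most $N\rho+N\rho^2+o(1)$, and the storage is at most $K(1-N\rho)+\rho+o(1)<rK$.

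We obtain exact privacy by rejection sampling. Let $\kappa_t=(k_{u,t})_{u\in[U]}$ be the labels of round $t$ after overwriting. For $\phi\in[K]^t$, let $M_t(\phi)$ be the number of $u$ with $(k_{u,1},\ldots,k_{u,t})=\phi$, and set $M_0=U$. Fix a small rational $\eta>0$, and call $\kappa_{1:t}$ \emph{balanced} if
\[
KM_s(\phi)\ge(1-\eta)M_{s-1}(\phi_{1:s-1})\qquad\text{for all }s\le t\text{ and }\phi\in[K]^s .
\]
In round $t$, if the user has not yet stopped and $\kappa_{1:t}$ is balanced, it sends the queries with probability
\[
p_t=\frac{(1-\eta)M_{t-1}(\theta_{1:t-1})}{KM_t(\theta_{1:t})}\le1 .
\]
Otherwise it \emph{stops}: in this round and all later ones, it just downloads the library from database $1$.

Since $u^*$ is uniform, a given value of $\kappa_{1:t}$ has probability $K^{-(U-1)t}M_t(\theta_{1:t})/U$. The product $p_1\cdots p_t$ telescopes, so
\begin{align}
\Pr[\kappa_{1:t},\ \text{no stop in rounds }1,\ldots,t]=K^{-Ut}(1-\eta)^t\,\mathbf{1}\{\kappa_{1:t}\text{ is balanced}\}. \label{reject}
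\end{align}
These probabilities do not depend on $\theta$. They determine the joint distribution of the stopping time and the transmitted labels. The letters seen by one database are uniform and independent of both, so (\ref{privacy}) holds.

By (\ref{reject}) and the law of large numbers, the probability of never stopping tends to $(1-\eta)^T$ as $U\to\infty$. For given $K$ and $T$, we can therefore choose $\eta$, then $U$, then $\ell$, so that the cost is at most $N\rho+N\rho^2$ plus an arbitrarily small amount. Letting $K\to\infty$ and then $N\rho\downarrow\delta$ proves the lemma. \hfill$\square$

\medskip
The main result says when these schemes are optimal.

\begin{Theo}\label{Main}
Fix $N\ge1$ and $r\in(0,1)$, and let $\delta=1-r$.
\begin{enumerate}
\item[(i)] With a trusted helper,
\begin{align}
\lim_{K\to\infty}\Dtr(rK)=\delta+\frac{\delta^2}{N}.
\end{align}
\item[(ii)] With a fixed cache, if $\delta\le N/2$, and in particular if $N\ge2$,
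\begin{align}
\lim_{K\to\infty}\Dfix(rK)=\delta+\frac{\delta^2}{N-\delta}.
\end{align}
\item[(iii)] With refresh through the databases, if $\delta\le N/9$, and in particular if $N\ge9$,
\begin{align}
\lim_{K\to\infty}\Ddb(rK)=\delta+\frac{\delta^2}{N-\delta}.
\end{align}
\item[(iv)] With refresh through the databases, for all $N$ and $r$,
\begin{align}
\delta+\frac{\delta^2}{N-\delta^2}\le\liminf_{K\to\infty}\Ddb(rK)\le\limsup_{K\to\infty}\Ddb(rK)\le\delta+\frac{\delta^2}{N-\delta}. \label{sandwich}
\end{align}
For $N\ge2$, the left side is at least $0.95$ times the right side.
\end{enumerate}
\end{Theo}

The idea of the converse is as follows. If the download is only a little larger than the missing part of the desired message, then the user learns slowly about a set $I$ of messages that it does not request. As long as it remains ignorant of $W_I$, the answers must keep carrying new information about $W_I$, because the next request could lie in $I$. But one database can supply at most $|I|L$ bits of such information. So the user cannot learn too slowly.

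\medskip
\textit{Proof of Theorem \ref{Main}--} All upper bounds follow from Lemmas \ref{LemFix} and \ref{LemTr} and (\ref{order}). For the lower bounds, consider a window that starts in round $\tau$. For $w\ge0$, let
\[
G_{\tau,w}=(R,Z_\tau,Y_\tau,\ldots,Y_{\tau+w-1})
\]
be what the user would know after $w$ rounds of the window if it forgot nothing. Define
\begin{align}
e_t^\theta(k)&=\frac1L H(W_k|R,Z_t),\\
m^\theta_\tau(w,I)&=\frac1L H(W_I|G_{\tau,w},W_{I^c}),\\
\alpha_\tau(w,I)&=\frac1L\sum_{n=1}^N H(A_{n,\tau+w}|Q_{n,\tau:\tau+w},A_{n,\tau:\tau+w-1},W_{I^c}). \label{alphadef}
\end{align}
By causality, $e_t^\theta(k)\in[0,1]$ depends only on the demands before round $t$, and $m_\tau^\theta(w,I)$ depends only on those before round $\tau+w$. By (\ref{privacy}), $\alpha_\tau(w,I)$ does not depend on $\theta$ at all.

\begin{Lem}\label{LemEnt}
The following hold whenever the rounds involved lie in $[T]$. For fixed $K$ and $w$, the $o(1)$ terms vanish uniformly as $P_e\to0$ and $L\to\infty$.
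\begin{enumerate}
\item[(a)] For every $I\subseteq[K]$, we have $\sum_{w\ge0}\alpha_\tau(w,I)\le N|I|$.
\item[(b)] For every $\theta$ and every chain $I_1\subset\cdots\subset I_i$ with $|I_l|=l$,
\begin{align}
\sum_{l=1}^i\alpha_\tau(w,I_l)\ge m_\tau^\theta(w,I_i)-o(1). \label{column}
\end{align}
If there is no helper, then also
\begin{align}
\sum_{l=1}^i\alpha_\tau(w+i-l,I_l)\ge m_\tau^\theta(w,I_i)-o(1). \label{diagonal}
\end{align}
\item[(c)] For every $\theta$ and $I$, with $\nu=|I\cap\{\theta_\tau,\ldots,\theta_{\tau+w-1}\}|$,
\begin{align}
m_\tau^\theta(w,I)\ge K-S-\sum_{k\notin I}e^\theta_\tau(k)-\sum_{t=\tau}^{\tau+w-1}\big(D_t^\theta-e_t^\theta(\theta_t)\big)-\nu-o(1). \label{slow}
\end{align}
\end{enumerate}
\end{Lem}

Lemma \ref{LemEnt} is proved in the Appendix. We now average it over two different random demand sequences. Let $X_w$ be the number of elements of $[K]$ that are missed by $w$ independent uniform draws, and let $z^+=\max(z,0)$.

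\begin{Lem}\label{LemAvg}
Let $D$ be achievable, let $1\le j\le K-1$, and define
\begin{align}
f(c,d)=K-S-(c-j)^+D-(K-c)d. \label{fdef}
\end{align}
There are numbers $d_1,d_2\in[0,1]$ and $\alpha(w,i)\ge0$, for $w\ge0$ and $i\in[j]$, such that
\begin{align}
\sum_{i=1}^j\sum_{w\ge0}\alpha(w,i)&\le \frac{Nj(j+1)}2, \label{budget}\\
\sum_{i=1}^j\alpha(w,i)&\ge f(j+w,d_1)\qquad(w\ge0). \label{C}
\end{align}
If there is no helper, the diagonal sums $P(c)=\sum_{l=1}^{\min(c,j)}\alpha(c-l,l)$ also satisfy
\begin{align}
P(c)&\ge f(c,d_1) &&(c\ge j), \label{D1}\\
P(c)&\ge f(j,d_1)-(j-c) &&(1\le c<j), \label{D2}\\
P(c)&\ge f(c,d_2)-\E\big(j-X_{(c-j)^+}\big)^+ &&(c\ge1). \label{D3}
\end{align}
If the cache is fixed, then (\ref{D1}) holds for all $c\ge1$.
\end{Lem}

\textit{Proof of Lemma \ref{LemAvg}--} Take a sequence of schemes achieving $D$. In each scheme, let $\tau$ be uniform on $\{1,\ldots,T-\lceil\sqrt T\rceil\}$. Let $\alpha(w,i)$ be the average of $\alpha_\tau(w,I)$ over $\tau$ and over all sets $I$ of size $i$. For each fixed $w$, this is defined once $T$ is large. Consider two ways of drawing $\theta$ together with a chain $I_1\subset\cdots\subset I_j$.
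\begin{itemize}
\item \emph{Experiment 1.} Draw the chain uniformly. Then draw the demands independently and uniformly from $I_j^c$.
\item \emph{Experiment 2.} Draw an infinite sequence of independent uniform demands from $[K]$, and use the first $T$. Let $I_i$ consist of the $i$ messages whose first appearances in $\theta_\tau,\theta_{\tau+1},\ldots$ come last.
\end{itemize}
Given $\tau$, the set $I_i$ is uniform in both experiments. Hence $\E\,\alpha_\tau(w,I_i)=\alpha(w,i)$ in both. Let $d_h=\frac1T\sum_t\E\, e_t^\theta(\theta_t)$, computed in Experiment $h$. For each fixed $s\geq0$, averaging over $\tau$ gives
\begin{align}
\E\, e^\theta_{\tau+s}(\theta_{\tau+s})=d_h+o(1),\qquad \E\, D^\theta_{\tau+s}\le D+o(1). \label{shift}
\end{align}

We claim that
\begin{align}
\E\sum_{k\notin I_i}e_\tau^\theta(k)=(K-i)\,\E\, e_\tau^\theta(\theta_\tau) \label{match}
\end{align}
in the following three cases.
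\begin{itemize}
\item In Experiment 1 with $i=j$. Given the chain and the earlier demands, $\theta_\tau$ is uniform on $I_j^c$.
\item In Experiment 1 with any $i\leq j$, if the cache is fixed. Then $e_\tau^\theta(k)$ depends only on $k$, and both $I_i$ and $\theta_\tau$ are marginally uniform.
\item In Experiment 2 with any $i\leq j$. Both $I_i$ and $\theta_\tau$ are uniform and independent of the demands before round $\tau$.
\end{itemize}
In each of these cases, (\ref{slow}), (\ref{shift}) and (\ref{match}) yield
\begin{align}
\E\, m_\tau^\theta(w,I_i)\ge K-S-wD-(K-i-w)d_h-\E\,\nu-o(1). \label{mean}
\end{align}
Here $\nu=0$ in Experiment 1, and $\nu$ is distributed as $(i-X_w)^+$ in Experiment 2.

The numbers $d_1$, $d_2$ and $\alpha(w,i)$ are bounded, so we may pass to a subsequence of schemes along which they all converge. We use the same symbols for the limits. Lemma \ref{LemEnt}(a) gives (\ref{budget}). Inequalities (\ref{column}) and (\ref{mean}), with $i=j$ in Experiment 1, give (\ref{C}). Inequalities (\ref{diagonal}) and (\ref{mean}), with $i=\min(c,j)$ and $w=(c-j)^+$, give (\ref{D1}), (\ref{D3}) and the statement about fixed caches. Finally, (\ref{D2}) follows in the same way from $m_\tau^\theta(0,I_c)\ge m_\tau^\theta(0,I_j)-(j-c)$, which holds because each message has $L$ bits. \hfill$\square$

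\medskip
Each $\alpha(w,i)$ lies on exactly one diagonal, so (\ref{budget}) implies
\begin{align}
\sum_{c\ge1}P(c)\le \frac{Nj(j+1)}{2}. \label{Pbudget}
\end{align}
The parameters $d_1$ and $d_2$ are unknown, since they depend on how the cache is coded and how it adapts. By (\ref{fdef}), however, they enter with the coefficient $c-K$. We eliminate them by summing inequalities whose indices $c$ have mean $K$. In the limits below, $D$ may depend on $K$. By Lemma \ref{LemFix}, we may assume that it stays bounded.

\medskip
\textbf{Part (i)--} Sum (\ref{C}) over $w=0,1,\ldots,2(K-j)$. The terms in $d_1$ cancel, and (\ref{budget}) gives
\begin{align}
\big(2(K-j)+1\big)\big(K-S-(K-j)D\big)\le \frac{Nj(j+1)}2 .
\end{align}
Let $K\to\infty$ with $j/(K-j)\to y>0$. Dividing by $2(K-j)^2$, we obtain
\[
D\ge\delta(1+y)-\frac{Ny^2}{4}-o(1).
\]
The choice $y=2\delta/N$ gives $D\ge\delta+\delta^2/N-o(1)$.

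\medskip
\textbf{Part (ii)--} As an illustration, take $K=3$ and $j=2$. For a fixed cache, the first five instances of (\ref{D1}) are
\begin{align*}
\alpha(0,1)&\ge 3-S-2d_1,\\
\alpha(0,2)+\alpha(1,1)&\ge 3-S-d_1,\\
\alpha(1,2)+\alpha(2,1)&\ge 3-S-D,\\
\alpha(2,2)+\alpha(3,1)&\ge 3-S-2D+d_1,\\
\alpha(3,2)+\alpha(4,1)&\ge 3-S-3D+2d_1.
\end{align*}
The left sides add up to at most $3N$, so $6D+5S\ge15-3N$. For general $K$, summing (\ref{D1}) over $c=1,\ldots,2K-1$ and using (\ref{Pbudget}) gives
\begin{align}
(2K-1)(K-S)-\frac{(2K-j-1)(2K-j)}{2}\,D\le\frac{Nj(j+1)}2. \label{key}
\end{align}
Let $x=\delta/N$. Since $x\le1/2$, we can choose $j\le K-1$ with $j/K\to2x$. Dividing (\ref{key}) by $2K^2$ gives $\delta-(1-x)^2D\le Nx^2+o(1)$. As $Nx^2=\delta x$, this means that
\begin{align}
D\ge\frac{\delta}{1-x}-o(1)=\delta+\frac{\delta^2}{N-\delta}-o(1). \label{final}
\end{align}

\medskip
\textbf{Part (iii)--} A cache that can be refreshed may adapt to Experiment 1 by treating the messages in $I_j$ differently from the others. We then lose (\ref{D1}) for $c<j$. In Experiment 2 the demands cannot be predicted, but (\ref{D3}) is useful only while about $j$ messages remain unrequested. We therefore divide the diagonals between the two experiments, so that each share separately has mean $K$.

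Let $x=\delta/N\le1/9$, $j=\lfloor2xK\rfloor$ and $b=\lceil2K/3\rceil$, with $K$ large. Put
\[
\lambda=\frac{\sum_{c=1}^{j-1}(K-c)}{b(b+1)/2}.
\]
The numerator is at most $jK\le2K^2/9$ and the denominator is at least $2K^2/9$, so $0\le\lambda\le1$. For $1\le c\le2K-1$, define
\[
\lambda_c=\begin{cases}1,& c<j,\\ \lambda,& K<c\le K+b,\\ 0,&\text{otherwise.}\end{cases}
\]
By the choice of $\lambda$, and because $\sum_{c=1}^{2K-1}(K-c)=0$,
\begin{align}
\sum_{c=1}^{2K-1}\lambda_c(K-c)=0,\qquad \sum_{c=1}^{2K-1}(1-\lambda_c)(K-c)=0. \label{balance}
\end{align}

We next bound the error term in (\ref{D3}). It is zero for $c<j$. For $K<c\le K+b$, we have $w=c-j\le(5/3-2x)K+2$, and so
\[
\E X_w=K(1-1/K)^w\ge K\big(e^{2x-5/3}-o(1)\big).
\]
Since $2xe^{-2x}\le\frac29e^{-2/9}<0.18<e^{-5/3}$, it follows that $\E X_w\ge j$ for large $K$. The events that two given messages are missed are negatively correlated, because $(1-2/K)^w\le(1-1/K)^{2w}$. Hence $\mathrm{Var}(X_w)\le K/4$, and
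\begin{align}
\E(j-X_w)^+\le\E|X_w-\E X_w|\le\sqrt K/2. \label{coupon}
\end{align}
We can now write
\begin{align*}
\frac{Nj(j+1)}2&\overset{(a)}{\ge}\sum_{c=1}^{2K-1}\Big[(1-\lambda_c)f(c,d_1)+\lambda_cf(c,d_2)\Big]-\frac{b\sqrt K}{2}\\
&\overset{(b)}{=}(2K-1)(K-S)-\frac{(2K-j-1)(2K-j)}2\,D-\frac{b\sqrt K}2 .
\end{align*}
Step (a) combines (\ref{Pbudget}), (\ref{D1}), (\ref{D3}) and (\ref{coupon}). It uses (\ref{D1}) only for $c\ge j$, since $\lambda_c=1$ for $c<j$. In step (b), both $d_1$ and $d_2$ cancel by (\ref{balance}). This is (\ref{key}) up to an error of order $K^{3/2}$, which vanishes on division by $K^2$. Thus (\ref{final}) holds again.

\medskip
\textbf{Part (iv)--} Let $\epsilon=\delta^2/(N-\delta^2)$. Define $\beta\in(0,1)$ and $\gamma>0$ by
\begin{align}
\frac{\beta}{1-\beta}=\frac{2\epsilon(1+\epsilon)}{\delta},\qquad \gamma=\frac{\delta\beta}{\epsilon}=2(1+\epsilon)(1-\beta). \label{params}
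\end{align}
Let $j=\lfloor\beta K\rfloor$, $p=\lfloor\epsilon\gamma K\rfloor$ and $q=\lfloor\gamma K\rfloor$. Since $\epsilon\gamma=\delta\beta<\beta$, we have $p<j$ for large $K$. Sum (\ref{D2}) over $j-p\le c<j$ and (\ref{D1}) over $j\le c\le j+q$. Using (\ref{Pbudget}) and dividing by $K^2$, we get
\[
(1+\epsilon)\gamma\big(\delta-(1-\beta)d_1\big)-\frac{\gamma^2}{2}(D-d_1)-\frac{\epsilon^2\gamma^2}{2}\le\frac{N\beta^2}{2}+o(1).
\]
By (\ref{params}), the coefficient of $d_1$ is zero. Also $N\beta^2/\gamma^2=N\epsilon^2/\delta^2=\epsilon(1+\epsilon)$ and $\delta/(1-\beta)=\delta+2\epsilon(1+\epsilon)$. Therefore
\[
D\ge\frac{\delta}{1-\beta}-\epsilon^2-\epsilon(1+\epsilon)-o(1)=\delta+\epsilon-o(1),
\]
which proves (\ref{sandwich}). The ratio of its left side to its right side is
\[
1-\frac{\delta^2(1-\delta)}{N(N-\delta^2)}.
\]
Among $N\ge2$, this is smallest at $N=2$. There it is at least $0.95$ if and only if $11\delta^2-10\delta^3\le2$. The maximum of this polynomial on $[0,1]$ is $1331/675<2$, attained at $\delta=11/15$. This completes the proof of Theorem \ref{Main}. \hfill$\square$

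\section{Conclusions and Discussion}

For a large number of messages, Theorem \ref{Main} gives the tradeoff asked for in \cite{Tandon} at every cache ratio, provided that there is a trusted helper or there are at least nine databases. Secrecy retains its value in the long run. With a public cache and $N\ge2$, the excess of the cost over $\delta$ is linear in $\delta$, whereas with a secret cache it is quadratic. The single-request cost $\delta$ of \cite{WBU} cannot be sustained, even with a helper. For example, at $N=2$ and $r=1/2$, the limiting cost is $1$ with a public cache, $2/3$ with a fixed secret cache and $5/8$ with a helper, while one isolated request costs $1/2$. In the range of part (iii), neither coding nor refreshing improves asymptotically on a fixed uncoded cache.

Some hypothesis is needed in part (iii). To see this, let $N=1$ and use periodically renewed hints, in the spirit of \cite{CHK,ISW}. Split each message into $M=\lfloor2S\rfloor+1$ equal parts. In round $t$, download part $t\bmod M$ of all messages, and store $M-1$ parities of these $K$ blocks with secret uniform coefficient vectors in $\mathbb F_2^K$. For each of the other parts, take one stored parity, ask for the same parity with the coefficient of the desired message flipped, decode, and discard it. The coefficient vectors sent are independent and uniform. Between rounds the parts hold $0,1,\ldots,M-1$ parities, so the storage is $(M-1)/2\le S$. The cost $(K+M-1)/M$ tends to $1+1/(2r)$, which is below $\delta/(1-\delta)$ when $r<1/4$.

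We do not know whether refreshing through the databases can lower the limiting cost when $2\le N\le8$ and $\delta>N/9$. By part (iv), any such gain is at most $5\%$. We also do not determine the exact tradeoff for finite $K$. Finally, our schemes need very long messages and queries, and it would be useful to know how closely short ones can approach these limits.

\section{Appendix: Proof of Lemma \ref{LemEnt}}

Fix $\tau$, and abbreviate $G_w=G_{\tau,w}$. For a given demand sequence, $G_w$ determines the caches and the queries of rounds $\tau,\ldots,\tau+w$.

\medskip
\textbf{Part (a)--} Each answer is a function of its query and $W$. Hence, for every $n$,
\begin{align*}
\sum_{t=\tau}^{T}H(A_{n,t}|Q_{n,\tau:t},A_{n,\tau:t-1},W_{I^c})
&=\sum_{t=\tau}^{T}I(W_I;A_{n,t}|Q_{n,\tau:t},A_{n,\tau:t-1},W_{I^c})\\
&\le I(W_I;Q_{n,\tau:T},A_{n,\tau:T}|W_{I^c})\le|I|L.
\end{align*}
Summing over $n$ proves (a).

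\medskip
\textbf{Part (b)--} Let $t=\tau+w$ and $k\in I$. Let $\theta'$ agree with $\theta$ before round $t$ and have $\theta'_t=k$. The joint distribution of $(G_w,W)$ is the same under $\theta$ and $\theta'$. By (\ref{privacy}), we may evaluate (\ref{alphadef}) under $\theta'$. The queries and answers in its conditioning are functions of $G_w$, so
\begin{align}
L\alpha_\tau(w,I)\ge\sum_{n=1}^NH(A_{n,t}|G_w,W_{I^c})\ge H(A_t|G_w,W_{I^c})\ge I(W_I;A_t|G_w,W_{I^c}). \label{switch}
\end{align}
Under $\theta'$, (\ref{decode}) gives $H(W_k|G_w,A_t)=o(L)$. We use this in two ways. First,
\begin{align*}
I(W_I;A_t|G_w,W_{I^c})&\ge H(W_k|G_w,W_{I^c})-o(L)\\
&=L\big[m_\tau^\theta(w,I)-m_\tau^\theta(w,I\setminus\{k\})\big]-o(L).
\end{align*}
Apply this with $I=I_l$ and $\{k\}=I_l\setminus I_{l-1}$, where $I_0=\emptyset$. Summing over $l$ proves (\ref{column}).

Second, if there is no helper, then $G_{w+1}=(G_w,A_t)$. Hence
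\begin{align*}
I(W_I;A_t|G_w,W_{I^c})&=H(W_I|G_w,W_{I^c})-H(W_I|G_{w+1},W_{I^c})\\
&\ge L\big[m_\tau^\theta(w,I)-m_\tau^{\theta'}(w+1,I\setminus\{k\})\big]-o(L).
\end{align*}
Let $\phi$ agree with $\theta$ before round $\tau+w$. For $l=i,i-1,\ldots,1$, let $\phi$ request the element of $I_l\setminus I_{l-1}$ in round $\tau+w+i-l$. The last inequality and (\ref{switch}) give
\[
\alpha_\tau(w+i-l,I_l)\ge m_\tau^\phi(w+i-l,I_l)-m_\tau^\phi(w+i-l+1,I_{l-1})-o(1).
\]
The sum of the right sides over $l$ telescopes to $m_\tau^\phi(w,I_i)-o(1)$. Since $m_\tau^\phi(w,I_i)=m_\tau^\theta(w,I_i)$, this proves (\ref{diagonal}).

\medskip
\textbf{Part (c)--} Suppose first that $\nu=0$. By (\ref{storage}) and the independence of $R$ and $W$, we have $H(W|R,Z_\tau)\ge(K-S)L$. Hence
\[
Lm_\tau^\theta(0,I)=H(W|R,Z_\tau)-H(W_{I^c}|R,Z_\tau)\ge(K-S)L-L\sum_{k\notin I}e_\tau^\theta(k).
\]
For $0\le s<w$ and $t=\tau+s$,
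\begin{align*}
L\big[m_\tau^\theta(s,I)-m_\tau^\theta(s+1,I)\big]&=I(W_I;Y_t|G_s,W_{I^c})\\
&\overset{(a)}{\le}H(Y_t|R,Z_t,W_{\theta_t})\\
&=H(Y_t|R,Z_t)-H(W_{\theta_t}|R,Z_t)+H(W_{\theta_t}|R,Z_t,Y_t)\\
&\overset{(b)}{\le}L\big[D_t^\theta-e_t^\theta(\theta_t)\big]+o(L).
\end{align*}
Here (a) holds because $\theta_t\notin I$ and $G_s$ determines $(R,Z_t)$, and (b) uses (\ref{decode}) and (\ref{cost}). Summing over $s$ proves (\ref{slow}) when $\nu=0$.

In general, let $I'=I\setminus\{\theta_\tau,\ldots,\theta_{\tau+w-1}\}$. The chain rule gives $m_\tau^\theta(w,I)\ge m_\tau^\theta(w,I')$. Moreover, $\sum_{k\notin I'}e_\tau^\theta(k)\le\sum_{k\notin I}e_\tau^\theta(k)+\nu$. Applying the case already proved to $I'$ completes the proof. \hfill$\square$

\end{document}
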